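# How the Decision Set Limits Scale-Free Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for online linear optimization with loss vectors of unknown scale. They hold for every closed convex decision set, every norm and every randomized algorithm. For the Euclidean norm, one scale-free algorithm matches them at all distant comparators, up to a constant factor in the main range of parameters. As a consequence, we determine on which unbounded sets the $\|u\|^2$ term in the regret of SOLO FTRL can be lowered. With high probability, $\|u\|^\nu$ with $1<\nu<2$ is attainable if and only if every point $u$ of the set is within distance $O(1+\|u\|^{\nu-1})$ of its recession cone.

## 1 Introduction

In each round of Online Linear Optimization (OLO), an algorithm picks a point $w_t$ of a convex set $K$, receives a loss vector $\ell_t$, and pays $\langle \ell_t,w_t\rangle$. Its regret against a comparator $u\in K$ is its total payment minus that of $u$. The algorithm is **scale-free** if its decisions are unaffected by a common positive rescaling of the loss vectors. Such an algorithm needs no advance estimate of $G_T=\max_{t\le T}\|\ell_t\|_*$.

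Orabona and Pál [9] gave the first scale-free algorithm for unbounded sets, SOLO FTRL. With a quadratic regularizer, its regret is $O((1+\|u\|^2)G_T\sqrt T)$ on every set. When the scale is known, a nearly linear dependence on $\|u\|$ is possible [10], and the same authors asked whether the two properties can be combined [11].

Cutkosky and Boahen [4] gave a negative answer. Cutkosky [2] obtained a nearly linear leading term at an additive cost of order $G_T(\sqrt T+\|u\|^3)$. Mhammedi and Koolen [8] achieved this with a scale-free algorithm and proved that the cubic term is necessary; see also [7]. More recent algorithms avoid it by giving up the linear dependence on $G_T$ [5, 14].

These lower bounds leave two matters open. First, they do not involve the shape of $K$. Second, their adversary picks $\ell_t$ after seeing $w_t$. This covers deterministic algorithms, and by linearity also expected regret, but not bounds that hold with high probability. We show that for such bounds **the shape of the decision set determines how far SOLO FTRL can be improved**. Table 1 compares the results.

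| Result | Sets | Algorithms | Regret divided by $G_T$ |
|---|---|---|---|
| SOLO FTRL [9] | Any | Deterministic | $O((1+\Vert u\Vert^2)\sqrt T)$ |
| Upper bound [2, 8] | Any | Deterministic | $\widetilde O((1+\Vert u\Vert)\sqrt T+\Vert u\Vert^3)$ |
| Lower bound [8] | $\mathbb R^d$ | Deterministic | The cubic term is necessary |
| Upper bound **[this paper]** | Any | Randomized | $\widetilde O((1+\Vert u\Vert)\sqrt T+\Vert u\Vert^2\operatorname{dist}(u,\operatorname{rec}K))$ |
| Lower bound **[this paper]** | Any | Randomized | $O((1+\Vert u\Vert^\nu)\sqrt T)$ requires $\operatorname{dist}(u,\operatorname{rec}K)=O(1+\Vert u\Vert^{\nu-1})$ |

*Table 1. Any-time bounds. Here $\operatorname{rec}K$ is the recession cone, $1<\nu<2$, and the failure probability is fixed.*

Our main result concerns a fixed horizon $T$. Suppose the regret against the origin must stay below $\rho G_t$, and the guarantees may fail with probability $\delta$. Let $K_\rho$ be the part of $K$ within distance $\rho$ of the origin. For the Euclidean norm, in the range given in Corollary 1, the best possible regret against $u$, divided by $G_T$, has order

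$$
\frac T\delta\int_0^\delta \operatorname{dist}\bigl(u,(1-p)K_\rho+pK\bigr)\,dp\;+\;\|u\|\sqrt{\frac{T\,\ln T\,\ln(\|u\|/\rho)}{\delta}}\;. \tag{1}
$$

The reason for the first term is as follows. A point outside $K_\rho$ is a risk, because the next loss vector may be huge. The adversary can repeat this threat, so $i$ rounds after a change of scale the algorithm can take the risk only with probability $p\approx\delta i/T$. Its average position is then confined to $(1-p)K_\rho+pK$. The second term is the sampling error caused by taking the risk so rarely.

Section 3 gives the algorithm and Section 4 the lower bound. Section 5 derives the any-time results. For example, the optimal exponent of $\|u\|$ is $3/2$ on the region above a parabola, while on the region above $|x|\ln(1+|x|)$ no exponent smaller than that of SOLO FTRL is possible.

Our upper bounds require $\ell_t$ to be chosen without seeing the coin tossed in round $t$. They therefore do not extend to convex losses by linearization. They also give no bound on expected regret.

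## 2 Notation and Preliminaries

We work in a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The decision set $K$ is closed and convex and, after a translation, contains the origin. We write

$$
\operatorname{Regret}_t(u)=\sum_{s=1}^t\langle\ell_s,w_s-u\rangle,\qquad G_t=\max_{s\le t}\|\ell_s\|_* .
$$

The letter $C$ denotes universal constants that may change from line to line.

An algorithm computes $w_t\in K$ as a measurable function of a random seed and $\ell_1,\dots,\ell_{t-1}$. It is scale-free if it is so for every seed. In the upper bounds, $\ell_t$ may depend on everything that happened before round $t$. The lower bounds use only loss sequences fixed in advance.

**Convex Analysis.** Let $K_\rho=\{w\in K:\|w\|\le\rho\}$. For $\rho>0$ and $p\in[0,1]$ define

$$
d_\rho(u,p)=\operatorname{dist}\bigl(u,(1-p)K_\rho+pK\bigr).
$$

The set on the right is convex, and it is closed because $K_\rho$ is compact.

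**Proposition 1 (Monotonicity).** *The function $d_\rho(u,p)$ is at most $\|u\|$ and is non-increasing in $p$. If $\rho\le\rho'$, then $0\le d_\rho(u,p)-d_{\rho'}(u,p)\le\rho'-\rho$.*

The *recession cone* $\operatorname{rec}K=\{c: sc\in K\text{ for all }s\ge0\}$ is a closed convex cone with $K+\operatorname{rec}K=K$ [13, Section 8]. Put

$$
\omega(r)=\sup_{u\in K_r}\operatorname{dist}(u,\operatorname{rec}K).
$$

**Proposition 2 (Midpoints vs. Recession Cone).** *Let $0<\beta<1$. Suppose there are $A,\rho_0>0$ such that $d_\rho(u,\frac12)\le A(1+\|u\|^{1+\beta})/\rho$ for all $u\in K$ and $\rho\ge\rho_0$. Then $\omega(r)=O(r^\beta)$.*

Both propositions are proved in Appendix A.

**Learning with a Known Scale.** Fix a bounded, non-negative, lower semi-continuous function on the unit ball that is $1$-strongly convex with respect to $\|\cdot\|$. Let $S$ be its supremum. We always have $S\ge\frac12$ [9, Proposition 1], and for the Euclidean norm we take $S=\frac12$.

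**Lemma 1 (Corollary 1 in [9]).** *On any loss vectors $h_1,h_2,\dots$, AdaFTRL chooses points $y_s$ in the unit ball, each depending only on $h_1,\dots,h_{s-1}$, such that for all $m$,*

$$
\Bigl\|\sum_{s\le m}h_s\Bigr\|_*\le-\sum_{s\le m}\langle h_s,y_s\rangle+5.3\sqrt{S\sum_{s\le m}\|h_s\|_*^2}\;.
$$

We also need a learner for $J$ interleaved *tasks*. Task $j$ has a closed convex set $Q_j\ni0$ and a budget $N_j\ge1$. In round $s$ a task $j(s)$ is announced, the learner picks $w_s\in Q_{j(s)}$, and it receives $g_s$ with $\|g_s\|_*\le1$.

**Lemma 2 (Shared Wealth).** *For every $\varepsilon>0$ there is a deterministic learner with the following property. As long as each task $j$ has been announced at most $N_j$ times, for all $u_j\in Q_j$ and $R\ge\max_j\|u_j\|\sqrt{N_j}$,*

$$
\sum_s\langle g_s,w_s-u_{j(s)}\rangle\le\varepsilon+CR\left(J\sqrt S+\sqrt{J\ln(e+R/\varepsilon)}\right).
$$

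The proof, in Appendix A, combines coin betting [10] with two reductions of Cutkosky and Orabona [6]. The learner remains well defined if a budget is exceeded.

## 3 SORTIE

Our algorithm, SORTIE, spends most rounds in $K_\rho$ and makes occasional random sorties into the rest of $K$. The artificial constraint and the clipping of losses come from [2]. Acting on a random subset of the rounds is familiar from label-efficient prediction [1].

The inputs are $T\ge1$, $\rho>0$ and $\delta\in(0,\frac12]$. Set

$$
\bar\rho=\rho\Bigl(1-\frac1{2T}\Bigr),\qquad \varepsilon=\frac{\rho}{8T},\qquad L=\ln\frac{4T}\delta,\qquad p_n=\frac{\delta n}{2T}.
$$

For each $n\in\{1,2,4,\dots\}$ with $n\le T$ there are two tasks. Task $(n,0)$ has set $K_{\bar\rho}$ and budget $n$. Task $(n,1)$ has set $K$ and budget $2np_n+L$. The number of tasks is $J\le2\log_2(2T)$.

> **Algorithm 1 (SORTIE)**
>
> Set $H\leftarrow0$, $i\leftarrow0$, and start the learner of Lemma 2. For $t=1,\dots,T$:
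>
> 1. Set $i\leftarrow i+1$. Let $n$ be the power of two with $n\le i<2n$.
> 2. Toss a fresh coin $\xi_t\in\{0,1\}$ with $\Pr[\xi_t=1]=p_n$.
> 3. Announce task $(n,\xi_t)$ and predict the learner's point $w_t$.
> 4. Observe $\ell_t$. Give the learner $g_t=\ell_t/\max\{H,\|\ell_t\|_*\}$, where $0/0=0$.
> 5. If $\|\ell_t\|_*>H$, set $H\leftarrow2\|\ell_t\|_*$ and $i\leftarrow0$, and restart the learner.

Rescaling the losses changes neither the vectors $g_t$ nor the restart times, so SORTIE is scale-free. Define

$$
\Psi_\rho(u)=\frac T\delta\int_0^\delta d_\rho(u,p)\,dp .
$$

**Theorem 1 (Regret of SORTIE).** *With probability at least $1-\delta$, for all $t\le T$ and all $u\in K$,*

$$
\operatorname{Regret}_t(u)\le G_t\left(\rho+16\,\Psi_\rho(u)+C\|u\|\sqrt{\frac{S\,T\ln(2T)\ln(2T+\|u\|/\rho)}{\delta}}\right).
$$

In particular $\operatorname{Regret}_t(0)\le\rho G_t$, and hence also $\operatorname{Regret}_t(u)\le G_t(\rho+T\|u\|)$.

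If $K$ is a cone, then $\Psi_\rho=0$ on $K$. If $K$ is the ball of radius $D>\rho$ and $r=\|u\|-\rho\ge0$, then $d_\rho(u,p)=\max\{0,r-p(D-\rho)\}$, and so

$$
\Psi_\rho(u)=\Theta\left(Tr\min\Bigl\{1,\frac{r}{\delta(D-\rho)}\Bigr\}\right).
$$

Thus a larger decision set makes a given comparator easier to compete with.

### 3.1 Proof of Regret Bound for SORTIE

A round is a *jump* if the test in step 5 succeeds. An *epoch* consists of the rounds served by one copy of the learner, including the jump that ends it. A *phase* consists of the rounds of an epoch that share a value of $n$, so it has at most $n$ rounds. A phase is *long* if $np_n\ge L$ and *short* otherwise. Let $\tau=\sqrt{2T/\delta}$, and note that $n/p_n=\tau^2$ for every $n$.

**Lemma 3 (Epochs).** *Suppose that $\|w_s\|\le\bar\rho$ at every jump. Suppose also that $\sum_s\langle g_s,w_s-u\rangle\le Z$ over every initial segment of every epoch, where $Z\ge0$. Then $\operatorname{Regret}_t(u)\le G_t(4Z+\bar\rho+\|u\|)$.*

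*Proof.* Let $a_1,a_2,\dots$ be the norms of the losses at the jumps up to time $t$, and let $a_0=0$. After jump $j$ we have $H=2a_j$. Hence $a_{j+1}>2a_j$ and $\sum_j2a_j\le4G_t$.

Within that epoch $\ell_s=2a_jg_s$, except that the closing jump has the additional term $(a_{j+1}-2a_j)g_s$. These additional coefficients are positive and sum to at most $G_t$. At a jump, $\langle g_s,w_s-u\rangle\le\bar\rho+\|u\|$. ∎

**Lemma 4 (Good Event).** *With probability at least $1-\delta$, all of the following hold.*

1. *Every jump has $\xi_t=0$.*
2. *No task exceeds its budget in any epoch.*
3. *Over every initial segment of every epoch,*

$$
\sum_{\text{long phases }n}\frac1{p_n}\Bigl\|\sum_{s\text{ in phase }n}(\xi_s-p_n)g_s\Bigr\|_*\le\tau\bigl(11J\sqrt S+2\sqrt{JL}\bigr).
$$

*Proof.* We reveal $\ell_s$ before $\xi_s$, so that $\xi_s$ has conditional mean $p_n$. The values of $i$ at the jumps sum to at most $T$, and $p_n\le\delta i/(2T)$. The expected number of jumps with $\xi_t=1$ is therefore at most $\delta/2$.

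Within a phase, $\exp(\sum_s(\xi_s-2p_n))$ is a supermartingale, because $1+(e-1)p_n\le e^{2p_n}$. By Ville's maximal inequality, the phase exceeds its budget with probability at most $e^{-L}$.

For part 3, apply Lemma 1 in each long phase to $h_s=(\xi_s-p_n)g_s$. When part 2 holds,

$$
\sum_s\|h_s\|_*^2\le\sum_s\xi_s+np_n^2\le4np_n .
$$

So the left side of part 3 is at most $M+10.6\,J\tau\sqrt S$, where $M=-\sum_s\langle h_s,y_s\rangle/p_n$ is summed over the long phases of the epoch.

The process $M$ is a martingale. Its increments are bounded by $1/p_n=\tau/\sqrt{np_n}\le\tau/\sqrt L$, and its conditional variances sum to at most $J\tau^2$. Take $\theta=\sqrt{L/J}/\tau$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Ville's inequality gives

$$
M\le\theta J\tau^2+L/\theta=2\tau\sqrt{JL}
$$

throughout the epoch, except with probability $e^{-L}$.

There are at most $T$ phases and at most $T$ epochs. The total failure probability is at most $\delta/2+2Te^{-L}=\delta$. ∎

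*Proof of Theorem 1.* Assume the event of Lemma 4. Fix $u\in K$ and an initial segment of an epoch.

For each long phase, choose $v_n\in K_{\bar\rho}$ and $k_n\in K$ such that $\pi_n=(1-p_n)v_n+p_nk_n$ is at distance $d_{\bar\rho}(u,p_n)$ from $u$. If $\|u\|\le\bar\rho$, choose $v_n=k_n=u$. In either case $\|v_n\|\le\|u\|$ and $\|\pi_n\|\le2\|u\|$. It follows that $\|k_n\|$ and $\|k_n-v_n\|$ are both at most $3\|u\|/p_n$.

Apply Lemma 2 with comparators $v_n$ and $k_n$ for the two tasks of each long phase, and $0$ for all other tasks. A long phase has budgets $n$ and at most $3np_n$, so we may take $R=6\tau\|u\|$. In a long phase, the comparator used in round $s$ is

$$
v_n+\xi_s(k_n-v_n)=u+(\pi_n-u)+(\xi_s-p_n)(k_n-v_n).
$$

A short phase has $n<\tau\sqrt L$, so the short phases contain at most $2\tau\sqrt L$ rounds. Lemma 2 and part 3 of Lemma 4 now give

$$
\sum_s\langle g_s,w_s-u\rangle\le\varepsilon+\sum_n n\,d_{\bar\rho}(u,p_n)+C\tau\|u\|\Bigl(J\sqrt S+\sqrt{J\ln(e+R/\varepsilon)}+\sqrt{JL}\Bigr).
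$$

By Proposition 1,

$$
\sum_n n\,d_{\bar\rho}(u,p_n)\le2\sum_n\int_{n/2}^n d_{\bar\rho}\Bigl(u,\frac{\delta x}{2T}\Bigr)dx\le4\Psi_{\bar\rho}(u)\le4\Psi_\rho(u)+4\|u\|.
$$

In the last step, either $\|u\|\le\bar\rho$ and $\Psi_{\bar\rho}(u)=0$, or $T(\rho-\bar\rho)=\rho/2\le\|u\|$.

Apply Lemma 3 and use $4\varepsilon+\bar\rho=\rho$. This proves the theorem for $u=0$. It also proves it for all $u$ when $\delta\ge1/T$, since then $J$, $L$ and $\ln(e+R/\varepsilon)$ are all $O(\ln(2T+\|u\|/\rho))$. When $\delta<1/T$, the claim follows from $\operatorname{Regret}_t(u)\le\operatorname{Regret}_t(0)+T\|u\|G_t$. ∎

## 4 Lower Bound

Fix $u\in K$. We say that round $t$ *violates* $(\rho,B)$ if

$$
\operatorname{Regret}_t(0)>\rho G_t\qquad\text{or}\qquad\operatorname{Regret}_t(u)>BG_t .
$$

Let $\mathcal R(u)$ be the infimum of all $B\ge0$ for which some algorithm, on every fixed sequence of $T$ loss vectors, has no violation with probability at least $1-\delta$. The algorithm may know $u$ and need not be scale-free.

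**Theorem 2 (Lower Bound).** *For every norm, every closed convex $K\ni0$, every $u\in K$, $\rho>0$, $\delta\in(0,\frac12]$ and $T\ge1$,*

$$
\mathcal R(u)\ge\frac1{16}\Psi_\rho(u)-\|u\|. \tag{2}
$$

*There are also universal constants $c,T_0>0$ such that, if $T\ge T_0$, $\|u\|\ge1600\rho$ and $\Lambda=\ln(\|u\|/\rho)$, then*

$$
\mathcal R(u)\ge c\|u\|\,\Gamma,\qquad\text{where }\ \Gamma=\sqrt{\frac{T\Lambda}{\delta}\ln\Bigl(1+\frac{\delta T}{\Lambda}\Bigr)}. \tag{3}
$$

Neither bound depends on the dimension. The radius $\rho$ is the same as in Theorem 1, so the two theorems can be compared at each comparator.

**Corollary 1 (Minimax Regret).** *Let the norm be Euclidean, $T\ge T_0$ and $\|u\|\ge1600\rho$. The guarantee of SORTIE at $u$ is within a factor $O(\ln T)$ of $\mathcal R(u)$. If moreover $\|u\|\ge\rho T^a$ and $\delta\ge\Lambda T^{a-1}$ for some $a\in(0,1)$, then both have order (1), with constants depending only on $a$.*

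*Proof.* We have $\Gamma\ge\min\{T,\sqrt{T\Lambda/\delta}\}/\sqrt2$, so (2) and (3) give $\mathcal R(u)=\Omega(\Psi_\rho(u)+\|u\|\Gamma)$. Compare this with the smaller of $\rho+T\|u\|$ and the bound of Theorem 1, using $\ln(2T+\|u\|/\rho)=O(\Lambda+\ln T)$. Under the extra assumptions, $\Lambda$ and $\ln(1+\delta T/\Lambda)$ are both at least $a\ln T$. ∎

For other norms, the same comparison leaves a factor $O(\sqrt S)$ in the second term. As $\delta\to0$ we have $\Gamma\to T$. Taking $\rho$ and $\|u\|$ of order $\sqrt T$ then recovers the obstruction for deterministic algorithms found in [8].

### 4.1 Proof of the Lower Bound

Let $\lambda>0$. An algorithm is *$(n,\lambda)$-reliable for $(\rho,B)$* if, on every fixed sequence of length $i\le n$ with $\|\ell_1\|_*\ge1$, the probability of a violation is at most $\lambda i$.

The first lemma lets the adversary attack repeatedly without observing the algorithm.

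**Lemma 5 (Restart).** *Let $\rho'>\rho$ and $B'>B$, and suppose no algorithm is $(n,\lambda)$-reliable for $(\rho',B')$. Take any algorithm, any finite loss sequence $\sigma$, and any set $F$ of seeds with positive probability. Then $\sigma$ can be extended by $i$ fixed vectors, for some $1\le i\le n$, so that conditionally on $F$ a new round violates $(\rho,B)$ with probability at least $\lambda i/2$.*

*Proof.* Let $\eta=\min\{\rho'-\rho,B'-B\}$. Choose $M>0$ larger than all norms in $\sigma$. Choose it also so large that, with probability at least $1-\lambda/2$ given $F$, the regrets on $\sigma$ against $0$ and $u$ are both at least $-M\eta$.

Define a second algorithm. It draws the seed conditionally on $F$, runs the first algorithm on $\sigma$, and then forwards its own losses multiplied by $M$. It is not reliable. So on some sequence of length $i\le n$ with $\|\ell_1\|_*\ge1$, it violates $(\rho',B')$ with probability greater than $\lambda i$. Append $M$ times this sequence to $\sigma$.

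If $G'\ge1$ is the running maximum for the second algorithm, then the running maximum for the first is $MG'$. Outside the exceptional event, a regret above $\rho'G'$ for the second algorithm gives a regret above $M\rho'G'-M\eta\ge\rho MG'$ for the first. The same holds for $B'$ and $B$. The probability of a violation is thus at least $\lambda i-\lambda/2\ge\lambda i/2$. ∎

We always take $F$ to be the set of seeds for which the guarantee under study has held throughout $\sigma$. Each extension then multiplies the probability of $F$ by at most $e^{-\lambda i/2}$.

The next lemma is a probabilistic form of the large-loss argument in [8].

**Lemma 6 (Spike).** *Run an algorithm that is $(n,\lambda)$-reliable for $(\rho,B)$ on fixed unit vectors $\ell_1,\dots,\ell_{i-1}$, where $i\le n$. Then $\Pr[\langle g,w_i\rangle>\rho]\le\lambda i$ for every $g$ with $\|g\|_*=1$.*

*Proof.* Take $\ell_i=Mg$. For every seed, $\operatorname{Regret}_i(0)/G_i\to\langle g,w_i\rangle$ as $M\to\infty$. Apply Fatou's lemma. ∎

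Lemma 6 controls one direction at a time, and in high dimension this does not keep $w_i$ in $K_\rho$. A separation argument shows that one direction per round is enough.

**Lemma 7 (Cost of Geometry).** *If an algorithm is $(n,\lambda)$-reliable for $(\rho,B)$ and $\lambda n\le\frac14$, then*

$$
B\ge\sum_{i=1}^n d_\rho(u,2\lambda i).
$$

*Proof.* Let $q_i=2\lambda i$. The terms of the sum are non-increasing, so after decreasing $n$ we may assume that all are positive. By the dual formula for the distance to a closed convex set, there are unit functionals $g_i$ with

$$
d_\rho(u,q_i)=\langle g_i,u\rangle-a_i-q_i(b_i-a_i),\qquad a_i=\max_{w\in K_\rho}\langle g_i,w\rangle,\quad b_i=\sup_{w\in K}\langle g_i,w\rangle .
$$

Here $a_i\le b_i<\infty$. Run the algorithm on $\ell_i=-g_i$. Let $\zeta_i$ be the indicator that $w_i$ lies in

$$
O_i=\{w\in K:\langle g_i,w\rangle>a_i\}.
$$

We claim that $\mathbf E\zeta_i\le q_i/2$. This is clear if $O_i$ is empty. Otherwise $O_i$ is convex and disjoint from the closed ball of radius $\rho$. So some unit functional $g$ satisfies $\langle g,w\rangle\ge\rho$ on $O_i$. The inequality is strict, because $w\in O_i$ implies $(1-\eta)w\in O_i$ for small $\eta>0$. Lemma 6 proves the claim.

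Since $\langle g_i,w_i\rangle\le a_i+\zeta_i(b_i-a_i)$,

$$
\operatorname{Regret}_n(u)\ge\sum_{i=1}^n d_\rho(u,q_i)+\sum_{i=1}^n(q_i-\zeta_i)(b_i-a_i).
$$

By Markov's inequality, the last sum is non-negative with probability at least $\frac12$. With probability at least $\frac34$ there is no violation, and then $\operatorname{Regret}_n(u)\le B$. Some seed has both properties. ∎

The last ingredient is proved by a change of measure in Appendix B.

**Lemma 8 (Cost of Sampling).** *Suppose an algorithm is $(n,\lambda)$-reliable for $(\rho,b\|u\|)$, where $\|u\|\ge20\rho$, $\lambda n\le\frac1{20}$ and $\sqrt n\le b\le n/40$. Then*

$$
128\,\lambda b^2\ge\ln\frac{\|u\|}{20\rho}\,\ln\frac nb .
$$

*Proof of Theorem 2.* Suppose an algorithm avoids violations of $(\rho,B)$ with probability at least $1-\delta$ on every sequence of length $T$. Put $\lambda=8\delta/T$.

We claim that for all $1\le n\le T/2$, $\rho'>\rho$ and $B'>B$, some algorithm is $(n,\lambda)$-reliable for $(\rho',B')$. If not, start from the empty sequence and apply Lemma 5 until the length is at least $T/2$. The length is then at most $T$, and we pad with zeros. The probability of no violation is at most $e^{-\lambda T/4}=e^{-2\delta}<1-\delta$, a contradiction.

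For (2), we may assume $T\ge16$, since $\Psi_\rho(u)\le T\|u\|$. Apply Lemma 7 with $n=\lfloor T/16\rfloor$, and let $\rho'\downarrow\rho$ and $B'\downarrow B$. By Proposition 1,

$$
B+\|u\|\ge\sum_{i=0}^n d_\rho\Bigl(u,\frac{16\delta i}T\Bigr)\ge\frac{T}{16\delta}\int_0^\delta d_\rho(u,p)\,dp .
$$

For (3), let $c=1/6400$, $T_0=(80/c)^4$, $b=c\Gamma$ and $q=\delta T/\Lambda$. Suppose $B<b\|u\|$. From $1+q\le T$ and $q/(1+q)\le\ln(1+q)\le q/\sqrt{1+q}$ we get

$$
\sqrt T\le\Gamma\le T(1+q)^{-1/4}.
$$

Take $n=\lfloor\min\{T/80,b^2\}\rfloor$. Then $\lambda n\le\frac1{20}$, $\sqrt n\le b$, and

$$
\frac nb\ge\frac12\min\Bigl\{\frac T{80b},\,b\Bigr\}\ge40(1+q)^{1/4}.
$$

Lemma 8 with $\rho'=2\rho$ and $B'=b\|u\|$ gives $1024c^2\Lambda\ln(1+q)\ge\frac18\Lambda\ln(1+q)$. This is false. ∎

## 5 Any-Time Regret on Unbounded Sets

We now return to bounds of the form proved for SOLO FTRL:

$$
\operatorname{Regret}_T(u)\le A\,\phi(\|u\|)\,G_T\sqrt T\qquad\text{for all }T\ge1\text{ and }u\in K. \tag{4}
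$$

Call $\phi$ *attainable* if, for every $\delta\in(0,\frac12]$, there are a constant $A$ and a scale-free algorithm satisfying (4) with probability at least $1-\delta$ against every adversary. Call $\phi$ *impossible* if, for every algorithm and every $A>0$, there is a fixed infinite loss sequence on which (4) fails with probability one. SOLO FTRL attains $\phi(r)=1+r^2$ on every set.

**Theorem 3 (Optimal Dependence on the Comparator).** *Let $K\ni0$ be closed, convex and unbounded.*

1. *For $1<\nu<2$, the function $1+r^\nu$ is attainable if $\omega(r)=O(r^{\nu-1})$, and is impossible otherwise.*
2. *The function $1+r\ln^{3/2}(e+r)$ is impossible. If $\omega$ is bounded, then $1+r\ln^\kappa(e+r)$ is attainable for every $\kappa>3/2$.*

Every polyhedron is the sum of a polytope and its recession cone, so it has bounded $\omega$. For $K=\{(x,y):y\ge|x|^q\}$ with $q>1$, the recession cone is a vertical ray and $\omega(r)=\Theta(r^{1/q})$ as $r\to\infty$. The optimal exponent there is exactly $1+1/q$, so every value in $(1,2)$ occurs already in the plane. For $K=\{(x,y):y\ge|x|\ln(1+|x|)\}$ we have $\omega(r)=\Theta(r/\ln r)$, and every exponent below $2$ is impossible.

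*Proof of attainability.* Fix $\kappa>3/2$. Choose $\delta_m$ proportional to $(m+1)^{2-2\kappa}$, for $m\ge0$, with sum $\delta$. On the block of rounds $n,\dots,2n-1$, where $n=2^m$, run two fresh algorithms and add their predictions, as in [3].

The first uses the epochs of SORTIE with a single task, which has set $K_{\sqrt n}$ and budget $n$, and with $\varepsilon=\sqrt n$. By Lemmas 2 and 3, its regret on the block against any $v\in K_{\sqrt n}$ is

$$
O\Bigl(G_T\sqrt n\,\bigl(1+\|v\|\sqrt{\ln(e+\|v\|)}\bigr)\Bigr).
$$

The second is SORTIE on $\operatorname{rec}K$ with horizon $n$, radius $\sqrt n$ and failure probability $\delta_m$. Its $\Psi$ term is zero. The sum of the two predictions lies in $K$, and all blocks satisfy Theorem 1 with probability at least $1-\delta$.

If $\|u\|\le\sqrt n$, compare the first algorithm with $u$ and the second with $0$. Otherwise compare the first with $0$ and the second with a point of $\operatorname{rec}K$ nearest to $u$. This point has norm at most $2\|u\|$, and replacing it by $u$ costs at most $nG_T\operatorname{dist}(u,\operatorname{rec}K)$. In this second case, $m+1$ and both logarithms in Theorem 1 are $O(\ln(e+\|u\|))$. Summing over the blocks,

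$$
\operatorname{Regret}_T(u)\le O\Bigl(G_T\sqrt T\bigl(1+\|u\|\ln^\kappa(e+\|u\|)\bigr)\Bigr)+2G_T\min\{T,\|u\|^2\}\operatorname{dist}(u,\operatorname{rec}K).
$$

The hidden constant depends only on $S$, $\kappa$ and $\delta$. Both claims follow from $\min\{T,\|u\|^2\}\le\|u\|\sqrt T$. ∎

*Proof of impossibility.* For part 1, let $\phi(r)=1+r^\nu$. Suppose that some algorithm and some $A$ satisfy (4) with positive probability on every fixed sequence. Call $n$ *bad* if, for some $u\in K$, no algorithm is $(n,\frac1{4n})$-reliable for $(2A\sqrt n,\,2A\phi(\|u\|)\sqrt n)$.

Let $n$ be bad and take any sequence of length at most $n$. Apply Lemma 5 with $(\rho,B)=(A\sqrt{3n},\,A\phi(\|u\|)\sqrt{3n})$ until at least $n$ vectors have been added. The length stays at most $3n$, so every violation breaks (4). The probability that (4) has held so far is multiplied by at most $e^{-1/8}$.

If infinitely many $n$ were bad, repeating this step would produce a sequence on which (4) has probability zero. So no large $n$ is bad, and Lemma 7 gives

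$$
n\,d_{2A\sqrt n}\bigl(u,\tfrac12\bigr)\le2A\phi(\|u\|)\sqrt n\qquad\text{for all }u\in K.
$$

For large $\rho$, take $n=\lfloor(\rho/2A)^2\rfloor$ to obtain $d_\rho(u,\frac12)\le8A^2\phi(\|u\|)/\rho$. Proposition 2 yields $\omega(r)=O(r^{\nu-1})$.

For part 2, let $\phi(r)=1+r\ln^{3/2}(e+r)$ and fix an algorithm and $A$. Given a sequence of large length $t$, choose $u\in K$ with $\|u\|=t$, and set

$$
n=t,\qquad\rho'=2A\sqrt t,\qquad b=\frac{2A\phi(t)}{\sqrt t}=\Theta(\sqrt t\ln^{3/2}t).
$$

Both logarithms in Lemma 8 are $\Theta(\ln t)$. So for a small constant $c'>0$, no algorithm is $(t,\frac{c'}{t\ln t})$-reliable for $(\rho',b\|u\|)$. Apply Lemma 5 with $(\rho,B)=(A\sqrt{2t},\,A\phi(t)\sqrt{2t})$. It adds $i\le t$ vectors and multiplies the probability that (4) has held by at most

$$
\exp\Bigl(-\frac{c'i}{2t\ln t}\Bigr)\le\exp\Bigl(-\frac{c'}2\int_t^{t+i}\frac{ds}{s\ln s}\Bigr).
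$$

Repeat indefinitely. The integral diverges, so the probability tends to zero. ∎

## References

1. N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.
2. A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
3. A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
4. A. Cutkosky and K. Boahen. Online learning without prior information. *COLT*, 2017. arXiv:1703.02629.
5. A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. 2024. arXiv:2405.20540.
6. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018. arXiv:1802.06293.
7. A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022. arXiv:2203.00444.
8. Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020. arXiv:2002.12242.
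9. F. Orabona and D. Pál. Scale-free algorithms for online linear optimization. *ALT*, 2015. arXiv:1502.05744.
10. F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.
11. F. Orabona and D. Pál. Open problem: Parameter-free and scale-free online algorithms. *COLT*, 2016.
12. A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017. arXiv:1510.03925.
13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
14. Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. 2026. arXiv:2604.11151.

## A Proofs for Preliminaries

*Proof of Proposition 1.* The set $(1-p)K_\rho+pK$ contains $0$, so $d_\rho(u,p)\le\|u\|$. The set grows with $p$, because for $p<p'$,

$$
(1-p)v+pk=(1-p')v+p'\Bigl(\bigl(1-\tfrac p{p'}\bigr)v+\tfrac p{p'}k\Bigr).
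$$

It also grows with $\rho$. Finally, each $v\in K_{\rho'}$ is within distance $\rho'-\rho$ of $(\rho/\rho')v\in K_\rho$. ∎

*Proof of Proposition 2.* The distance to $\operatorname{rec}K$ is convex, positively homogeneous and $1$-Lipschitz. The function $\omega$ is non-decreasing, and $\omega(r)\le r$. Moreover $\omega(r)/r\to0$ as $r\to\infty$. Indeed, if $u_j\in K_{r_j}$ and $r_j\to\infty$, then every limit point of the bounded sequence $u_j/r_j$ lies in $\operatorname{rec}K$.

Let $r\ge1$, $\rho\ge\rho_0$ and $a=2Ar^{1+\beta}/\rho$. Each $u\in K_r$ is within distance $a$ of $\frac12v+\frac12k$ for some $v\in K_\rho$ and $k\in K$. Necessarily $\|k\|\le2r+\rho+2a$. Hence

$$
\omega(r)\le\tfrac12\omega(\rho)+\tfrac12\omega(2r+\rho+2a)+a. \tag{5}
$$

We use (5) twice. The constants $A_1,\dots,A_4$ below do not depend on $r$.

First let $\gamma=(1+\beta)/2<1$ and $\rho=r^\gamma$. For large $r$,

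$$
\omega(r)\le\tfrac12\omega(2r+A_1r^\gamma)+A_1r^\gamma .
$$

Define $r_0=r$ and $r_{j+1}=2r_j+A_1r_j^\gamma$. Then $r_j\ge2^jr$, and therefore

$$
\frac{r_j}{2^jr}=\prod_{l<j}\Bigl(1+\frac{A_1}2r_l^{\gamma-1}\Bigr)\le A_2 .
$$

Iterating gives $\omega(r)\le2^{-j}\omega(r_j)+A_1\sum_{l<j}2^{-l}(A_22^lr)^\gamma$. The first term is at most $A_2r\,\omega(r_j)/r_j$, which tends to zero. So $\omega(r)\le A_3r^\gamma$ for large $r$. Since $\omega(r)\le r$, this holds for all $r\ge0$ after increasing $A_3$.

Next fix $\eta>0$ so small that

$$
\chi=\max_{s\in\{\beta,\gamma\}}\frac{\eta^s+(2+2\eta)^s}2<1,
$$

and take $\rho=\eta r$. For large $r$ we have $2a\le\eta r$, so (5) gives

$$
\omega(r)\le\tfrac12\omega(\eta r)+\tfrac12\omega((2+2\eta)r)+A_4r^\beta .
$$

This too holds for all $r\ge0$ after increasing $A_4$. By induction on $j$,

$$
\omega(r)\le\chi^jA_3r^\gamma+\frac{A_4}{1-\chi}r^\beta\qquad\text{for all }r\ge0.
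$$

Let $j\to\infty$. ∎

*Proof of Lemma 2.* Each task has its own copy of AdaFTRL on the unit ball. All tasks share bettors $b=1,2,\dots$, whose wealths $W_b$ start at $W_b^0=\varepsilon2^{-b-1}$. On task $j$, bettor $b$ stakes the fraction $\beta_{b,j}=b/(2\sqrt{N_j})$ if $b\le\sqrt{N_j}$, and $\beta_{b,j}=0$ otherwise.

In a round $s$ of task $j$, let $y_s$ be the point chosen by that task's AdaFTRL, and put $q_s=(\sum_b\beta_{b,j}W_b)\,y_s$. Predict a point $w_s\in Q_j$ nearest to $q_s$. Let $e_s$ be a subgradient of $\operatorname{dist}(\cdot,Q_j)$ at $q_s$, so that $\|e_s\|_*\le1$. Give $h_s=(g_s+e_s)/2$ to AdaFTRL. Set $x_s=-\langle h_s,y_s\rangle\in[-1,1]$, and multiply each $W_b$ by $1+\beta_{b,j}x_s$.

The subgradient inequality gives $\langle e_s,q_s-u_j\rangle\ge\|q_s-w_s\|\ge\langle g_s,w_s-q_s\rangle$. Thus

$$
\langle g_s,w_s-u_j\rangle\le2\langle h_s,q_s-u_j\rangle .
$$

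The total wealth starts at $\varepsilon/2$ and changes by $-\langle h_s,q_s\rangle$ in round $s$. All wealths stay positive, so $\sum_s\langle h_s,q_s\rangle\le\varepsilon/2-W_b$ for every $b$. This settles the case $R=0$.

Let $R>0$, and let $X_j$ be the sum of $x_s$ over the rounds of task $j$. By Lemma 1,

$$
-\sum_{s:\,j(s)=j}\langle h_s,u_j\rangle\le\frac R{\sqrt{N_j}}\Bigl\|\sum_{s:\,j(s)=j}h_s\Bigr\|_*\le R\Bigl(\frac{X_j}{\sqrt{N_j}}+5.3\sqrt S\Bigr).
$$

Task $j$ contributes at least $bX_j/(2\sqrt{N_j})-b^2/2$ to $\ln(W_b/W_b^0)$. For $b\le\sqrt{N_j}$, this follows from $\ln(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$. For $b>\sqrt{N_j}$, the contribution is zero and $X_j\le N_j$. Therefore

$$
\sum_j\frac{X_j}{\sqrt{N_j}}\le bJ+\frac2b\ln\frac{W_b}{W_b^0}.
$$

The inequality $\ln x\le x$ at $x=bW_b/(2R)$ gives

$$
\frac{2R}b\ln\frac{W_b}{W_b^0}-W_b\le\frac{2R}b\ln\frac{2R}{bW_b^0}\le\frac{2R}b\ln\frac{4R}\varepsilon+2R .
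$$

Combining these bounds,

$$
\sum_s\langle g_s,w_s-u_{j(s)}\rangle\le\varepsilon+2R\Bigl(5.3J\sqrt S+bJ+2+\frac2b\ln\frac{4R}\varepsilon\Bigr).
$$

Choose $b=\lceil\sqrt{\ln(e+R/\varepsilon)/J}\,\rceil$. ∎

Lemma 1 is also used in Lemma 4, where it reduces a vector martingale to a scalar one. That use of a regret bound is due to Rakhlin and Sridharan [12].

## B Proof for the Cost of Sampling

As in lower bounds for label-efficient prediction [1], we charge relative entropy only to a small set of rounds. Here these are the rounds in which the algorithm plays far from the origin. Such rounds are rarest at the start, so we put the largest bias there.

*Proof of Lemma 8.* Let $U=\|u\|$, and choose $g$ with $\|g\|_*=1$ and $\langle g,u\rangle=U$. Use the losses $\ell_i=-x_ig$ with $x_i\in\{-1,1\}$. Put

$$
z_i=\langle g,w_i\rangle,\qquad W_i=\sum_{j\le i}x_jz_j,\qquad X=\sum_{i\le n}x_i .
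$$

If there is no violation, then $W_i\ge-\rho$ for all $i$, and $W_n\ge U(X-b)$.

Define

$$
\mu=4b,\qquad h=\sum_{i=1}^n\frac1{i+\mu},\qquad\theta_i=\frac{\mu}{h(i+\mu)} .
$$

Since $b\ge1$ and $n\ge40b$, we have $h\ge\ln\frac n{5b}\ge\max\{2,\frac12\ln\frac nb\}$. Hence

$$
\theta_i\le\frac12,\qquad\sum_i\theta_i=4b,\qquad\sum_i i\theta_i^2\le\frac{\mu^2}h\le\frac{32b^2}{\ln(n/b)} .
$$

We compare two laws for the seed and the signs. The seed has its usual distribution under both. Under $P$, the signs are independent of each other and of the seed, and $x_i$ has mean $\theta_i$. Under $Q$, the mean of $x_i$ given the seed and the earlier signs is $0$ if $|z_i|>\rho$, and $\theta_i$ otherwise.

Lemma 6, applied to $\pm g$ and averaged over the earlier signs, gives $P(|z_i|>\rho)\le2\lambda i$. A sign with mean $\theta$ has relative entropy at most $\theta^2$ with respect to a fair sign. By the chain rule,

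$$
\mathrm{KL}(P\,\|\,Q)\le\sum_i2\lambda i\theta_i^2\le\frac{64\lambda b^2}{\ln(n/b)}. \tag{6}
$$

Call round $i$ an *overbet* if $|z_i|>W_{i-1}+\rho$. This is determined before $x_i$ is drawn. Let $F$ be the event that there is no overbet and $W_n\ge bU$.

Under $P$, a violation has probability at most $\frac1{20}$. The first overbet causes a violation with conditional probability at least $\frac14$, so an overbet has probability at most $\frac15$. By Chebyshev's inequality, $P(X<2b)\le n/(4b^2)\le\frac14$. Therefore $P(F)\ge\frac12$.

Under $Q$, the conditional mean of $x_iz_i$ is at most $\rho\theta_i$. So the process

$$
Y_i=W_i+\rho+\rho\sum_{j>i}\theta_j,
$$

stopped just before the first overbet, is a non-negative supermartingale. It starts at $\rho(1+4b)\le5b\rho$, and on $F$ it ends above $bU$. Hence $Q(F)\le5\rho/U$.

By the data processing inequality,

$$
\mathrm{KL}(P\,\|\,Q)\ge P(F)\ln\frac1{Q(F)}-\ln2\ge\frac12\ln\frac U{20\rho}.
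$$

Together with (6), this proves the lemma. ∎
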